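# Restless Bandit Marginal Productivity Indices with Many Operators: Asymptotically Optimal Preemptive Scheduling of Make-to-Order/-Stock $M/M/1$ Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves asymptotic optimality of the hedging point and *marginal productivity index (MPI)* policy of Niño-Mora (2004) for $K$ make-to-order/-stock queues sharing $M$ operators. The result covers critical loads, at which Whittle's relaxation and its bias refinement can miss the optimal long-run average cost by order $K$. We assume exponential production times, preemption, at most one operator per product, and convex costs of polynomial growth. Product parameters lie in fixed ranges, so that $M$ is of order $K$, and the mean number of idle operators is bounded away from zero. Priority orders must satisfy a *spread* condition. The MPI satisfies it for finitely many product types in positive proportions, and for fully heterogeneous quadratic backorder costs. Under these assumptions we obtain: (i) an explicit formula for the cost of any such index policy, accurate to $\sqrt K$ times a power of $\log K$; (ii) a matching lower bound over all policies, which shows that the MPI policy has relative gap $K^{-1/2}$ up to logarithms, uniformly in the load and without a global attractor assumption; (iii) a converse, by which an index that misorders a positive fraction of states relative to the MPI loses order $K$ at bounded spare capacity; and (iv) convexity of the MPI policy's cost in the hedging point, up to the error in (i).

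*Keywords:* restless bandit, marginal productivity index, hedging point, make-to-order, make-to-stock, asymptotic optimality, many-server heavy traffic.

## 1 Introduction

This paper addresses the asymptotic optimality of index policies for *restless bandit problems (RBPs)* whose projects are queues that must serve all their demand.

Whittle (1988) conjectured that his index policy becomes optimal as the numbers of projects and operators grow in proportion. Weber and Weiss (1990) proved this when the policy's fluid dynamics have a global attractor. Verloop (2016) extended the result to several project types, and Gast et al. (2023) obtained exponential rates under further conditions. Hong et al. (2023) and Zhang et al. (2025) dispensed with the attractor assumption by using policies that are not index rules, the latter for fully heterogeneous projects. Kriouile et al. (2018) treated finite-buffer queues with linear costs. All these results show that a policy attains the value of Whittle's *relaxed problem*. See Niño-Mora (2023) for a survey.

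Queues with backorders lie outside this theory. Every stable policy uses the same average effort, so the relaxed constraint carries no information and the average-cost Whittle index does not exist. See Whittle (1996) and Veatch and Wein (1996). Ansell et al. (2003) recovered an index for *make-to-order (MTO)* queues as a vanishing-discount limit. Niño-Mora (2006) derived the MPI for both MTO and *make-to-stock (MTS)* queues by pricing the *bias* of the effort process.

Niño-Mora (2004), our starting point, built from the MPI a lower bound and a *hedging point and index policy*, and noted that the construction extends to several operators. In his single-operator experiments the policy was nearly optimal. However, the bound was off by as much as one half, the relaxation suggested poor hedging points, and the search used instead rested on a convexity conjecture. No optimality theorem was given.

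Conventional heavy-traffic theory does not single out the MPI. With a fixed number of MTO classes, the myopic generalized $c\mu$ rule is already asymptotically optimal (Van Mieghem, 1995). Larrañaga et al. (2015) give light- and heavy-traffic results for Whittle's index in a single-server queue with abandonment.

We work instead in Whittle's many-project, many-operator limit. Competition for operators then affects cost to first order only when the mean number of idle operators stays bounded. This is the nondegenerate slowdown scaling of Atar (2012). It was studied for a fixed number of classes by Atar and Gurvich (2014), and for routing by Gupta and Walton (2019). In this scaling the system has no deterministic equilibrium. It wanders along the whole efficient frontier of the relaxed problem, and the relaxed bound need not be tight. We show that the MPI policy is nevertheless asymptotically optimal. To our knowledge, this is the first such result for this index.

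### 1.1 Contributions

The following results hold for the preemptive exponential model of Section 2, under Assumption 2.1, and for priority orders that are spread in the sense of Definition 3.1.

(i) We evaluate every such hedging point and index policy. Its cost is $\mathbb E\widehat C(\theta\mathcal E)$ to within $\sqrt K(\log K)^{O(1)}$, where $\widehat C$ is an explicit piecewise linear function determined by the policy, $\theta$ is an explicit scalar, and $\mathcal E$ is a unit exponential variable (Theorem 5.5).

(ii) We prove a matching lower bound over all nonanticipative policies (Theorem 4.3). Hence the MPI policy, with a hedging point found by a line search, has relative gap $K^{-1/2}(\log K)^{O(1)}$ uniformly in the load (Theorem 6.1).

(iii) At bounded spare capacity the MPI ordering is also necessary (Corollary 6.2). In particular, the generalized $c\mu$ rule can lose order $K$.

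(iv) The convexity in the hedging point conjectured in Niño-Mora (2004, Conjecture 3.13) holds in this model up to the error in (i) (Corollary 6.3).

We do not treat a single operator or general production times, and we do not claim that the error bound is sharp.

### 1.2 Structure of the paper

Section 2 states the problem. Section 3 introduces the policies, their cost functions, and a coupling. Section 4 proves the lower bound. Section 5 evaluates index policies. Section 6 applies both results to the MPI policy.

## 2 Motivating problem

Products $k\in\{1,\dots,K\}$ share $M$ operators. Demands for product $k$ form a Poisson process of rate $\lambda_k$. The product is *active*, $a_k(t)=1$, when an operator is assigned to it, and it then completes items at exponential rate $\mu_k$. Otherwise it is *passive*, $a_k(t)=0$.

Its state is the net backorder level $X_k(t)\in\{-s_k,-s_k+1,\dots\}$, where $s_k$ is the storage capacity, with $s_k=0$ for an MTO product. Admissible policies are nonanticipative and may preempt. They satisfy $\sum_k a_k(t)\le M$ and keep $k$ passive when $X_k=-s_k$. Product $k$ incurs cost at rate $h_k(X_k)$. The *long-run average (LRA)* problem is

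$$f^*\triangleq\inf_\pi f^\pi,\qquad f^\pi\triangleq\liminf_{S\to\infty}\frac1S\,\mathbb E^\pi\int_0^S\sum_k h_k(X_k(t))\,dt,$$

from an arbitrary initial state. Write

$$m_k\triangleq\frac1{\mu_k},\quad \rho_k\triangleq\lambda_km_k,\quad \rho\triangleq\sum_k\rho_k,\quad \delta\triangleq M-\rho,\quad \theta\triangleq\frac1\delta\sum_k\rho_km_k .$$

**Assumption 2.1** For a fixed integer $d\ge2$:

(i) $1/d\le\lambda_k\le\mu_k\le d$, $\ \rho_k\le1-1/d$, and $s_k\le d$.

(ii) $h_k$ is convex, and $i^+/d\le h_k(i)\le d|i|^d$.

(iii) $\delta\ge1/d$ and $M\le K$.

The spare capacity $\delta$ may thus range from a constant to order $K$.

Assumption 2.1 is in force throughout. The letters $c,C$ denote positive constants depending only on $d$, and $K$ is larger than a constant depending only on $d$. We put $\Lambda\triangleq\log K$. We write $\tilde O(\sqrt K)$ for a quantity of absolute value at most $\sqrt K\Lambda^C$. Note that $\theta\le CK$.

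Let $L_k$ be geometric, $\mathbb P(L_k\ge l)=\rho_k^l$. With its own operator and threshold $i$, product $k$ has LRA cost $\bar h_k(i)\triangleq\mathbb Eh_k(i+L_k)$. Writing $\Delta h(i)=h(i)-h(i-1)$, the MPI of Niño-Mora (2004, Eq. (18)) is

$$\nu_k^*(i)=\mu_k\,\mathbb E\,\Delta h_k(i+L_k)=\mu_k\,\Delta\bar h_k(i),\qquad i>-s_k .$$

It is nondecreasing in $i$, and positive for $i\ge1$.

## 3 Hedging point and index policies

### 3.1 Priority orders

A *unit* is a pair $(k,j)$ with $j>-s_k$, and product $k$ is its *owner*. A *priority order* $\prec$ is a strict total order on units with $(k,j)\prec(k,j+1)$. The *MPI order* $\prec^*$ is the lexicographic order of the triples $(\nu_k^*(j),j,k)$.

A *hedging point* is a vector $\mathbf i\in\mathbb I\triangleq\prod_k\{-s_k,\dots,0\}$. Policy $\tilde\pi(\prec,\mathbf i)$ considers the products with $X_k>i_k$. It activates the $M$ whose units $(k,X_k)$ are highest, or all of them if there are fewer than $M$. We denote its LRA cost by $f(\prec,\mathbf i)$.

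Given $(\prec,\mathbf i)$, discard the units $(k,j)$ with $j\le i_k$. The *rank* $r_k(j)$ of a remaining unit is the number of remaining units $\preceq(k,j)$, and $r_k(i_k)\triangleq0$. Each positive integer $u$ is the rank of exactly one unit $(k_u,j_u)$. Some units may have infinite rank, as happens with linear costs.

**Definition 3.1** An order is *spread* if, for $\mathbf i=-\mathbf s$, no product owns more than $d$ of any $K$ consecutive finite ranks.

Any other hedging point discards at most $dK$ units. So, for a spread order and any $\mathbf i\in\mathbb I$,

$$\text{no product owns more than } d'\triangleq d(d+1)\text{ of any }K\text{ consecutive finite ranks.}\tag{1}$$

**Lemma 3.2** *In each of the following cases the MPI order is spread, after replacing $d$ by a larger constant that depends only on $d$.*

(a) *Every product has the same data as at least $K/d$ products.*

(b) *$1/d\le\Delta^2h_k(i)\le d$ for all $k$ and all $i\ge2$.*

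*Proof.* (a) Between two consecutive units of a product lies one unit of every other product with the same data.

(b) We have $0<\nu_k^*(1)\le C$, and $\nu_k^*(i+1)-\nu_k^*(i)\in[d^{-2},d^2]$ for $i\ge1$. Suppose a product owns $l$ of $K$ consecutive ranks. Their MPIs span an interval of length at least $(l-C)/d^2$ lying above $\max_k\nu_k^*(1)$. If this length exceeded $2d^2$, every product would have a unit with MPI strictly inside the interval. The window would then hold more than $K$ units. Hence $l\le C$. $\square$

### 3.2 Cost functions

Let $\mathbf j^n\triangleq\mathbf i+\sum_{u\le n}\mathbf e_{k_u}$ and $w_n\triangleq\sum_{u\le n}m_{k_u}$. Define $\widehat C_{\prec,\mathbf i}$ on $[0,\infty)$ by linear interpolation of the points $\big(w_n,\sum_k\bar h_k(j_k^n)\big)$. Its slope on $[w_{u-1},w_u]$ is $\nu^u\triangleq\nu^*_{k_u}(j_u)$. With $\mathcal E$ a unit exponential variable, set

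$$F(\prec,\mathbf i)\triangleq\mathbb E\,\widehat C_{\prec,\mathbf i}(\theta\mathcal E)=\sum_k\bar h_k(i_k)+\theta\sum_{u\ge1}\nu^u\big(e^{-w_{u-1}/\theta}-e^{-w_u/\theta}\big).\tag{2}$$

For a spread order, (1) gives

$$|\widehat C'_{\prec,\mathbf i}(w)|\le C(1+w/K)^d,\qquad 0\le\widehat C_{\prec,\mathbf i}(w)\le CK(1+w/K)^d.\tag{3}$$

The MPI order takes units by increasing cost per unit of work. Therefore, with $\bar h_k$ interpolated linearly,

$$\widehat C_{\prec^*,\mathbf i}(w)=\min\Big\{\sum_k\bar h_k(z_k):\ \mathbf z\in\mathbb R^K,\ \mathbf z\ge\mathbf i,\ \sum_km_k(z_k-i_k)=w\Big\}.\tag{4}$$

For $(\prec^*,-\mathbf s)$ we write simply $\widehat C$. Up to an affine change of argument, this is the relaxed cost function of Niño-Mora (2004, Theorem 3.11). Let $n^0\le dK$ be the number of units with negative MPI. The points $\mathbf j^0,\dots,\mathbf j^{n^0}$ generated from $(\prec^*,-\mathbf s)$ lie in $\mathbb I$. Define

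$$F^*\triangleq\min_{0\le n\le n^0}\mathbb E\,\widehat C(w_n+\theta\mathcal E)=\min_{0\le n\le n^0}F(\prec^*,\mathbf j^n),\tag{5}$$

and let $\mathbf i^*$ be a minimizing $\mathbf j^n$. Setting the hedging point from an exponential workload law follows Wein (1992) and Veatch and Wein (1996).

### 3.3 Effective thresholds

Give each product an independent Poisson *clock* of rate $\mu_k$. A ring of the clock completes an item if and only if the product is active. Let $L_k(t)$ be the $M/M/1$ queue driven by the same demands and rings, with $L_k(0)=0$. Virtual single-project copies also appear in Hong et al. (2023), where they define the policy. Here they serve only in the analysis.

Call $Z_k\triangleq X_k-L_k$ the *effective threshold*. It changes only at rings:

$$Z_k\text{ rises by one if }a_k=0,\ L_k\ge1;\qquad Z_k\text{ falls by one if }a_k=1,\ L_k=0.\tag{6}$$

Thus $\mathbf Z\ge-\mathbf s$ under every policy. Likewise $\mathbf Z\ge\mathbf i$ under $\tilde\pi(\prec,\mathbf i)$ if $\mathbf X(0)\ge\mathbf i$. Put

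$$W\triangleq\sum_km_k(X_k+s_k),\quad U\triangleq\sum_km_k(Z_k-i_k),\quad \ell\triangleq\sum_km_k\Big(i_k+s_k+\frac{\rho_k}{1-\rho_k}\Big),$$

and let $I\triangleq M-\sum_ka_k$ be the number of idle operators. Then

$$W-\ell-U=\sum_km_k\Big(L_k-\frac{\rho_k}{1-\rho_k}\Big).\tag{7}$$

Fix $A\triangleq100d$. An event holds *with overwhelming probability (w.o.p.)* if it fails with probability $O(K^{-2A})$.

**Lemma 3.3** *There is $T=C\Lambda$ such that the following holds for every $t\ge0$, whether $\mathbf L$ starts empty or stationary. W.o.p., every $L_k$ visits $0$ during $[t,t+T]$, and $\mathbf L(t+T)$ equals a vector of independent geometric variables that is independent of the history up to time $t$.*

*Proof.* Until $L_k$ hits $0$, the process $\rho_k^{-L_k(t)/2}\exp\{(\sqrt{\mu_k}-\sqrt{\lambda_k})^2t\}$ is a martingale. So, from an initial law dominated by the geometric one, the hitting time exceeds $T$ with probability at most $Ce^{-cT}$. At time $t$, start a second copy of $\mathbf L$ from an independent stationary state, driven by the same streams. The two copies of $L_k$ coalesce when the larger one hits $0$. $\square$

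## 4 Lower bound on optimal cost

Call a law of $(\mathbf X,\mathbf L,\mathbf a)$ an *equilibrium* if it has feasible actions, $\mathbf Z\ge-\mathbf s$ and $\mathbb EW<\infty$, and if every bounded function of $(\mathbf X,\mathbf L)$ has zero expected drift. In an equilibrium the $L_k$ are independent and geometric.

Any policy with $f^\pi<\infty$ yields an equilibrium with $\mathbb E\sum_kh_k(X_k)\le f^\pi$. To see this, take expected occupation measures along horizons attaining the lower limit. They are tight, by Assumption 2.1(ii) and $L_k\le X_k+s_k$. Since transition rates are bounded, any limit point will do.

We need two lemmas. The first starts from the vacation decomposition of Fuhrmann and Cooper (1985).

**Lemma 4.1** *In any equilibrium, $\mathbb Eh_k(X_k)\ge\mathbb E\bar h_k(Z_k)$.*

*Proof.* Drop the label $k$ from the random variables. For an integer $j\ge-s_k$ let $Y_j\triangleq\max(Z,j)+L$. A demand raises $Y_j$ by one. By (6), a ring either lowers it by one or leaves it unchanged. Let $B_j$ be the event that a ring would leave it unchanged. Balancing the flow between levels $y-1$ and $y$ gives

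$$\mathbb P(Y_j=y,\ B_j)=\mathbb P(Y_j=y)-\rho_k\,\mathbb P(Y_j=y-1).$$

Hence $\mathbb P(B_j)=1-\rho_k$. Moreover, $Y_j$ is distributed as $Y_j^\circ$ plus an independent geometric variable, where $Y_j^\circ$ has the law of $Y_j$ given $B_j$.

For $j=-s_k$ we have $Y_j=X$ and $B_j=\{a=0\}$. Writing $X^\circ$ for $Y^\circ_{-s_k}$, we get $\mathbb Eh_k(X)=\mathbb E\bar h_k(X^\circ)$ and $\mathbb EZ=\mathbb EX^\circ$.

For general $j$, (6) shows that on $B_j\cap\{Y_j>j\}$ the product is passive and $Y_j=X$. Therefore

$$\mathbb E(Z-j)^+=\mathbb E(Y_j^\circ-j)\le\mathbb E(X^\circ-j)^+ .$$

So $Z$ is smaller than $X^\circ$ in the convex order, and $\bar h_k$ is convex. $\square$

The second lemma is a work decomposition in the manner of Boxma and Groenendijk (1987). Given $(\mathbf X,\mathbf L,\mathbf a)$, let $V$ be a sum of independent exponential variables, with $X_k+s_k$ terms of mean $m_k$ for each $k$. Its conditional mean is $W$.

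**Lemma 4.2** *In any equilibrium $\mathbb EI=\delta$. Moreover, $V$ is distributed as a sum $V^\circ+V^*$ of independent terms such that:*

(a) *$V^\circ$ has the law of $V$ under the probability measure with density $I/\delta\le dK$;*

(b) *$\mathbb E|V^*-\theta\mathcal E|\le C\sqrt K$, for a unit exponential $\mathcal E$ independent of $V^\circ$.*

*Proof.* For $\gamma>0$, the conditional mean of $e^{-\gamma V}$ is $\phi=\prod_k(1+\gamma m_k)^{-(X_k+s_k)}$. The drift of $\phi$ is $\gamma\phi\,[M-I-\sum_k\rho_k/(1+\gamma m_k)]$. Its expectation vanishes, so

$$\mathbb Ee^{-\gamma V}=\frac{\mathbb E[Ie^{-\gamma V}]}{\delta}\cdot\frac{\delta}{M-\sum_k\rho_k/(1+\gamma m_k)} .$$

Letting $\gamma\downarrow0$ gives $\mathbb EI=\delta$.

The last factor is the transform of a sum $V^*$ of $N$ independent terms, where $\mathbb P(N\ge n)=(\rho/M)^n$. Each term is, with probability $\rho_k/\rho$, exponential with mean $m_k$. The terms thus have mean $\bar m=\theta\delta/\rho\le d$.

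Take $N=\lfloor\mathcal E/\log(1+\delta/\rho)\rfloor$. Since $0\le1/\log(1+y)-1/y\le1$ for $y>0$, we have $|N\bar m-\theta\mathcal E|\le d(1+\mathcal E)$. Finally, $\mathbb E|V^*-N\bar m|\le C\sqrt{\mathbb EN}\le C\sqrt K$. $\square$

**Theorem 4.3** *If the MPI order is spread, then $f^*\ge cK$ and $f^*\ge F^*-\tilde O(\sqrt K)$.*

*Proof.* The first claim follows from Lemma 4.1 and $\bar h_k\ge\rho_k^{d+1}/d$.

For the second, take $\mathbf i=-\mathbf s$ in the definitions of $U$ and $\ell$. It suffices to consider a policy with $f^\pi\le F^*$. By (3), $F^*\le CK$, so the policy's equilibrium has $\mathbb EW\le CK$. Then (7) gives $\mathbb E|V-\ell-U|\le C\sqrt K$. By Lemma 4.1 and (4),

$$f^\pi\ge\mathbb E\,\widehat C(U).$$

Let $\tilde C$ agree with $\widehat C$ on $[0,K\Lambda^2]$. Continue it along a tangent to the right and as a constant to the left. Then $\tilde C\le\widehat C$ on $[0,\infty)$, its Lipschitz constant is at most $\Lambda^C$, and it is nondecreasing beyond $w_{n^0}\le CK$.

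Since $X_k+s_k\ge L_k$, the variable $V$ dominates a sum of $K$ independent nonnegative variables with bounded second moments and total mean $\ell$. So $V\ge\ell-C\sqrt{K\Lambda}$ w.o.p., and Lemma 4.2(a) gives $\mathbb E(\ell-V^\circ)^+=\tilde O(\sqrt K)$. Consequently,

$$f^\pi\ge\mathbb E\,\tilde C\big((V^\circ-\ell)^++\theta\mathcal E\big)-\tilde O(\sqrt K)\ge\min_{0\le z\le w_{n^0}}\mathbb E\,\tilde C(z+\theta\mathcal E)-\tilde O(\sqrt K).$$

Rounding $z$ to a breakpoint $w_n$ changes the last expectation by at most $\Lambda^C$. Replacing $\tilde C$ by $\widehat C$ changes it by $o(1)$, by (3) and $\theta\le CK$. This yields (5). $\square$

## 5 Performance of index policies

Fix a spread order $\prec$ and $\mathbf i\in\mathbb I$, and operate the system under $\tilde\pi(\prec,\mathbf i)$. States outside $\{\mathbf X\ge\mathbf i\}$ are transient, and we disregard them. We show that $\mathbf Z$ stays close to the sequence $(\mathbf j^n)$, and that $U$ is nearly exponential. Theorem 5.5 then follows.

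### 5.1 Cutoff rank and misplaced units

Let the *cutoff* $n=n(t)\in\{0,1,\dots,\infty\}$ be the largest rank $r_k(X_k)$ of a passive product, or $0$ if there is none. In the auction interpretation of Niño-Mora (2004), it is the highest losing bid. If $n>0$, then $I=0$. A product with $r_k(X_k)>n$ is active, and one with finite $r_k(X_k)\le n$ is passive.

Unit $(k,j)$ is *filled* if $j\le Z_k$. A unit of finite rank $u$ is *misplaced* in either of two cases:

- it is filled and $u>n$, in which case its *target* is $0$;
- it is unfilled and $u\le n$, in which case its target is $1$.

A product is a *mover*, rising or falling, if a ring would change $Z_k$. Let $v_k$ be the rank of the unit that this ring would fill or empty. The following facts are immediate from (6).

**(F1)** If $L_k$ equals the target of a misplaced unit of product $k$, then $k$ is a mover.

**(F2)** A rising mover has $v_k\le n$, and a falling mover has $v_k\ge n$. The unit of rank $v_k$ is misplaced if $v_k$ is finite. All misplaced units of a mover have ranks between $v_k$ and $n$.

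**(F3)** The number of rising movers minus the number of falling movers is $\xi-\delta+I$, where $\xi\triangleq\sum_k(1\{L_k\ge1\}-\rho_k)$. This difference is also the drift of $U$.

### 5.2 A drift inequality

Let $x\triangleq\lceil C_0\sqrt K\Lambda^{3/2}\rceil$, with $C_0$ chosen below. Put $b\triangleq dx^2$ and $R\triangleq\lceil Ab\Lambda\rceil$. Give rank $u$ the weight

$$\omega(u)\triangleq e^{(R-|u-R|)/b},\qquad\omega(\infty)\triangleq0,$$

and let $g(u)\triangleq\sum_{v=1}^u\omega(v)$. Weights vary by a factor of at most $e$ over any $K$ consecutive ranks, and $\omega\ge1$ on $[0,R]$. Summing geometric series gives

$$\omega\le1+\frac gb,\quad g(R)\ge b(K^A-1),\quad g(\infty)\le3g(R)\le K^{A+2},\quad\sum_{u\ge1}\Big(1-\frac{g(u)}{g(\infty)}\Big)\le3R.\tag{8}$$

Define

$$G\triangleq\sum_km_k\sum_{j=i_k+1}^{Z_k}g(r_k(j)),\qquad D\triangleq\sum_{\text{movers }k}|g(v_k)-g(n)| .$$

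By (F2), (F3) and $g(n)I=0$, the drift of $G$ is

$$g(n)\,\xi-\delta g(n)-D.\tag{9}$$

The next lemma absorbs the first term into the other two. The idea is that $\xi$ forgets the past within time $T$, while the cutoff can change much in that time only if $D$ is large.

**Lemma 5.1** *For a suitable $C_0$, any initial state $\mathbf X(0)\ge\mathbf i$, and any $S\ge2T$,*

$$\mathbb EG(S)-G(0)+\frac12\int_0^S\mathbb E[D+\delta g(n)]\,dt\le2TKg(\infty)+bS .$$

*Proof.* The constants $c,C$ in this proof do not depend on $C_0$. Let $J(t)$ be the total weight of the misplaced units owned by movers.

*Step 1: bounding $J$.* Units within distance $x$ of $n$ weigh at most $Cx\omega(n)$ in total.

Take any other misplaced unit of a mover $k$, say of rank $u$. Attach to it the interval $(u-x,u]$ if $u>n$, and $(u,u+x]$ if $u<n$. Then $\omega(u)$ is at most $e/x$ times the weight of this interval. By (F2), the interval lies among the ranks whose weights sum to $|g(v_k)-g(n)|$. By (1), each rank lies in at most $d'$ intervals attached to units of product $k$. Hence

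$$J\le C\big(x\,\omega(n)+D/x\big).\tag{10}$$

Put $\beta(t)\triangleq\mathbb E[x\,\omega(n(t))+D(t)/x]$. Let $Q(t)$ be the total weight of the units filled or emptied during $(t-T,t]$, counted with multiplicity. By (F2) and (10),

$$\mathbb EQ(t)\le C\int_{t-T}^t\beta .\tag{11}$$

*Step 2: bounding the change of cutoff.* Let $t\ge2T$ and $t'=t-T$. Divide the first $K^2$ ranks into blocks of length $q=\lceil C\Lambda\rceil\le x$. The ranks not covered by complete blocks have total weight $o(1)$.

By Lemma 3.3, $\mathbf L(t')$ and $\mathbf L(t)$ coincide w.o.p. with two independent vectors of independent geometric variables. By (1) and Chernoff's bound, the following therefore holds w.o.p. Every block contains at least $cq$ units whose owner has $(L_k(t'),L_k(t))=(0,1)$, and at least $cq$ whose owner has $(1,0)$.

Suppose $n(t')<n(t)$. Consider a unit with rank in $(n(t'),n(t)]$ whose owner has pattern $(0,1)$.

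- If it is filled at $t'$, it is counted in $J(t')$, by (F1).
- If it is unfilled at $t$, it is counted in $J(t)$, by (F1).
- Otherwise it was filled during $(t',t]$, and is counted in $Q(t)$.

If $n(t')>n(t)$, the same reasoning applies with pattern $(1,0)$. Summing over the blocks between the two cutoffs gives, w.o.p.,

$$|g(n(t))-g(n(t'))|\le C\big[J(t')+J(t)+Q(t)\big]+Cq\big[\omega(n(t'))+\omega(n(t))\big]+1,$$

where the second bracket accounts for incomplete blocks at the two ends. Since $g\le K^{A+2}$, we conclude that

$$\Gamma(t)\triangleq\mathbb E|g(n(t))-g(n(t'))|\le C\Big[\beta(t')+\beta(t)+\int_{t'}^t\beta\Big]+2.\tag{12}$$

*Step 3: absorbing the noise.* By Lemma 3.3, $\mathbb E[g(n(t'))\xi(t)]=o(1)$, and $|\xi(t)|\le C\sqrt{K\Lambda}$ w.o.p. Thus $\mathbb E[g(n(t))\xi(t)]\le C\sqrt{K\Lambda}\,\Gamma(t)+1$. Integrating and using (12),

$$\int_{2T}^S\mathbb E[g(n)\xi]\,dt\le C\sqrt{K\Lambda}\;T\int_0^S\beta\,dt+C\sqrt{K\Lambda}\,S .$$

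Choose $C_0$ so that the coefficient of $\int\beta$ is at most $x/2$. By (8) and $x^2/b=1/d\le\delta$,

$$\tfrac x2\,\beta\le\tfrac12\,\mathbb E[D+\delta g(n)]+\tfrac12x^2 .$$

On $[0,2T]$ use $g(n)\xi\le Kg(\infty)$. The claim follows by integrating (9). $\square$

### 5.3 Stability and concentration near the frontier

For each $k$,

$$D+\delta g(n)\ge d^{-1}\,1\{L_k=0\}\,g(r_k(Z_k)).\tag{13}$$

Indeed, a product with $L_k=0$ is either passive, so that $n\ge r_k(Z_k)$, or a falling mover, so that $D\ge g(r_k(Z_k))-g(n)$.

**Lemma 5.2** *The chain $\mathbf X$ is positive recurrent. In stationarity, $\mathbb EW^p\le K^{8p}$ for $1\le p\le2d$.*

*Proof.* Let $S=K^2$ and $W(0)\ge K^4$. Some product then has $X_k(0)\ge cK^3$. With probability at least $1-1/(2d)$, its clock rings so few times that $r_k(Z_k)\ge Z_k-i_k\ge R$ throughout $[0,S]$. Also $\mathbb P(L_k(t)=0)\ge1/d$. So (13) gives $\mathbb E[D+\delta g(n)]\ge cg(R)$ on $[0,S]$. Lemma 5.1 and (8) yield

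$$\mathbb EG(S)-G(0)\le-cK^2g(\infty).$$

By (8), $|U-G/g(\infty)|\le3dR$. Further, $\mathbb E\sum_km_kL_k(S)\le CK$. Hence $\mathbb EW(S)-W(0)\le-1$.

From any state, $|W(S)-W(0)|$ is at most $d$ times a Poisson variable of mean $CK^3$. With $\gamma=K^{-7}$, Taylor expansion then gives, from every state,

$$\mathbb Ee^{\gamma W(S)}\le(1-\gamma/2)\,e^{\gamma W(0)}+2 .$$

The chain is irreducible on $\{\mathbf X\ge\mathbf i\}$. Foster's criterion gives positive recurrence and $\mathbb Ee^{\gamma W}\le4/\gamma$, which implies the moment bounds. $\square$

Since $\mathbf X=\mathbf i$ forces $\mathbf L=\mathbf 0$, the pair $(\mathbf X,\mathbf L)$ also has a unique stationary law. This law is an equilibrium. From now on the process is stationary. Inequalities (10)–(12) remain valid for it.

Call a state *regular* if $n<R$, all filled units have rank below $R$, and $\max_kL_k\le\Lambda^2$. In a regular state, (1) gives $|Z_k|,|X_k|\le C\Lambda^4$. Let $H$ be the number of misplaced units of rank at most $R$. In a regular state, $H=\|\mathbf Z-\mathbf j^n\|_1$.

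**Lemma 5.3** *In stationarity:*

(a) $\mathbb E[D+\delta g(n)]\le2b$.

(b) *The state is regular with probability at least $1-K^{2-A}$.*

(c) $\mathbb EQ=\tilde O(\sqrt K)$ *and* $\mathbb EH=\tilde O(\sqrt K)$.

*Proof.* (a) Divide the inequality of Lemma 5.1 by $S$ and let $S\to\infty$.

(b) By (a), (8) and (13), both $\mathbb P(n\ge R)$ and $\mathbb P(L_k=0,\ r_k(Z_k)\ge R)$ are at most $CK^{-A}$.

Suppose $r_k(Z_k(0))\ge R$. This persists until $L_k$ hits $0$, which w.o.p. happens by time $T$. With probability at least $e^{-2d}$, product $k$ then sees no event for one time unit. Computing the expected time spent in $\{L_k=0,\ r_k(Z_k)\ge R\}$ during $[0,T+1]$, we obtain $\mathbb P(r_k(Z_k)\ge R)\le CTK^{-A}$. Now sum over $k$, and note that $\max_kL_k\le\Lambda^2$ w.o.p.

(c) By (a) and (8), $\beta\le Cx$. So (10)–(12) show that $\mathbb EJ$, $\mathbb EQ$ and $\Gamma$ are $\tilde O(\sqrt K)$.

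Consider a unit counted in $H(0)$ whose owner has $L_k(T)$ equal to its target. Either it is filled or emptied during $(0,T]$, or its rank lies between $n(0)$ and $n(T)$, or it is counted in $J(T)$ by (F1). By Lemma 3.3, the expected number of such units is at least $c\,\mathbb EH-o(1)$. Their weights are at least one, so

$$c\,\mathbb EH\le\mathbb EQ+\Gamma+\mathbb EJ+o(1).\qquad\square$$

### 5.4 Idleness

It remains to show that operators idle only when $\mathbf Z$ is close to the hedging point.

**Lemma 5.4** *There is a constant $\kappa$ such that, if $\delta\le\sqrt K$, then in stationarity*

$$\mathbb P\big(I>0,\ U>\sqrt K\Lambda^\kappa\big)\le K^{-A/2}.$$

*Proof.* Choose an integer $\tau\le C\log\Lambda$ with $(1-1/d)^{\tau-d'}\le\Lambda^{-7}$, and observe the process on $[0,T+\tau]$. Its jump rate is at most $CK$. It therefore visits a set of stationary probability $p$ with probability at most $K^2p$.

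By Lemma 5.3(b) and Chernoff's bound, the following hold throughout the interval, outside an event of probability $O(K^{4-A})$:

1. The state is regular.
2. $|\xi|\le C\sqrt{K\Lambda}$.
3. At most $K\Lambda^{-6}$ products have $L_k>\tau$.
4. At least $cK$ products have $L_k=1$ and $r_k(i_k+1)\le K$.
5. $|U(t)-U(0)|\le\sqrt K\Lambda^2$.

For item 4, note that by (1) at least $K/d'$ products own one of the first $K$ ranks. For item 5, every product with $L_k\ge1$ has $X_k>i_k$, so $I\le(\delta-\xi)^+$. By (F3) and item 2, the drift of $U$ is then $O(\sqrt{K\Lambda})$. Its martingale part has bounded jumps at rate at most $CK$, and is $O(\sqrt K\Lambda)$ w.o.p. The concentration bounds below are applied conditionally on $U_0\triangleq U(0)$, up to the first failure of items 1–5.

Suppose $U_0\ge\frac12\sqrt K\Lambda^\kappa$, with $\kappa\ge3$. By item 5 and stationarity, it suffices to show that $I(T+\tau)=0$ w.o.p. Call product $k$ *loaded* if $Z_k>i_k$. By items 1 and 5, the number of loaded products stays between $cU_0\Lambda^{-4}$ and $CU_0$.

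*Claim: w.o.p., at most $U_0\Lambda^{-5}$ products are loaded and have $L_k>\tau$ at time $T$.*

If $U_0\ge K/\Lambda$, this follows from item 3. So let $U_0<K/\Lambda$.

Then $n\le K$ throughout. For if $n>K$, item 4 would supply at least $cK-CU_0$ unloaded rising movers. But falling movers are loaded, so (F3) allows at most $CU_0+C\sqrt{K\Lambda}$ rising ones.

An unloaded product with $L_k>d'$ has $r_k(X_k)>K$, by (1), and is therefore active. So no product becomes loaded while $L_k>d'$.

W.o.p. every $L_k$ visits $0$ during $[0,T]$. A product counted in the claim was thus already loaded when $L_k$ last jumped from $d'$ to $d'+1$, and the ensuing excursion above $d'$ exceeded $\tau$. Loaded products make such jumps at total rate at most $CU_0$, hence w.o.p. at most $CU_0T$ times in $[0,T]$.

Reveal each excursion above $d'$ in full at the moment it starts. Given everything revealed earlier, it exceeds $\tau$ with probability at most $\rho_k^{\tau-d'}\le\Lambda^{-7}$. Chernoff's bound proves the claim.

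It follows that at least $cU_0\Lambda^{-4}$ loaded products have $L_k(T)\le\tau$. Independently of each other and of the past, each of them sees no demand and exactly $L_k(T)$ rings during $(T,T+\tau]$ with probability at least $e^{-2d\tau}d^{-\tau}\ge\Lambda^{-C}$. It is then loaded with $L_k=0$ at time $T+\tau$.

So, w.o.p., at least $\rho+\xi+U_0\Lambda^{-C}$ products have $X_k>i_k$ at that time. For $\kappa$ large this number exceeds $M=\rho+\delta$. Hence $I(T+\tau)=0$. $\square$

### 5.5 Cost formula

**Theorem 5.5** *For every spread order $\prec$ and every $\mathbf i\in\mathbb I$, policy $\tilde\pi(\prec,\mathbf i)$ is stable, and*

$$f(\prec,\mathbf i)=F(\prec,\mathbf i)+\tilde O(\sqrt K).$$

*Proof.* Stability is Lemma 5.2. By the same lemma, every integrand below has second moment at most $K^{20d}$. By the Cauchy–Schwarz inequality, events of probability $O(K^{-A/2})$ then contribute $o(1)$, and we ignore them.

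Write $f(\prec,\mathbf i)=\mathbb E\sum_kh_k(Z_k(T)+L_k(T))$. If the states at times $0$ and $T$ are regular, then $\|\mathbf Z(T)-\mathbf Z(0)\|_1\le Q(T)$, and the $h_k$ have slopes at most $\Lambda^C$ on the relevant range. By Lemma 5.3(c), we may replace $\mathbf Z(T)$ by $\mathbf Z(0)$ at a cost of $\tilde O(\sqrt K)$. Lemma 3.3 then gives

$$f(\prec,\mathbf i)=\mathbb E\sum_k\bar h_k(Z_k)+\tilde O(\sqrt K).$$

Let $\tilde C(w)\triangleq\widehat C_{\prec,\mathbf i}(\min(w,w_R))$, whose Lipschitz constant is at most $\Lambda^C$. In a regular state, both $\sum_k\bar h_k(Z_k)$ and $\tilde C(U)$ are within $\Lambda^CH$ of $\tilde C(w_n)$. Hence

$$f(\prec,\mathbf i)=\mathbb E\,\tilde C(U)+\tilde O(\sqrt K).$$

By (3) and $w_R\ge c\Lambda^4\theta$, we have $\mathbb E\tilde C(\theta\mathcal E)=F(\prec,\mathbf i)+o(1)$. It thus suffices to find a coupling with

$$\mathbb E|U-\theta\mathcal E|=\tilde O(\sqrt K).\tag{14}$$

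Suppose $\delta>\sqrt K$. Then $\theta\le C\sqrt K$. In a regular state, $U\le d(n+H)\le d(g(n)+H)$. Lemma 5.3 gives $\mathbb Eg(n)\le2b/\delta$, so $\mathbb EU=\tilde O(\sqrt K)$, and (14) holds.

Suppose $\delta\le\sqrt K$. In a regular state $W\le CK\Lambda^4$. By (7) and Bernstein's inequality, $|V-\ell-U|\le\sqrt K\Lambda^3$ outside an event of probability $O(K^{-A/2})$. Together with Lemmas 5.4 and 4.2(a), this gives both

$$\mathbb E|V-\ell-U|=\tilde O(\sqrt K)\qquad\text{and}\qquad\mathbb E|V^\circ-\ell|=\tilde O(\sqrt K).$$

Now (14) follows from Lemma 4.2(b). $\square$

## 6 Application to the MPI policy

### 6.1 Asymptotic optimality

Theorems 4.3 and 5.5 give our main result.

**Theorem 6.1** *Let Assumption 2.1 hold, and let the MPI order be spread. With $F^*$ and $\mathbf i^*$ given by* (5),

$$f^*=F^*+\tilde O(\sqrt K)\qquad\text{and}\qquad 1\le\frac{f(\prec^*,\mathbf i^*)}{f^*}\le1+\frac{(\log K)^C}{\sqrt K}$$

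*for all $K\ge K_0$. The constants $C$ and $K_0$ depend only on $d$.*

*Proof.* We have $F^*-\tilde O(\sqrt K)\le f^*\le f(\prec^*,\mathbf i^*)=F^*+\tilde O(\sqrt K)$, and $f^*\ge cK$. $\square$

Rule (5) has an economic reading. The function $z\mapsto\mathbb E\widehat C(z+\theta\mathcal E)$ is convex, and its derivative is the *expected* shadow wage $\mathbb E\widehat C'(z+\theta\mathcal E)$. Stock should therefore be added until the expected wage reaches zero, or until storage is full. The relaxed problem instead stops at a point where the wage itself is nonnegative, that is, at some $n\ge n^0$. This agrees with the finding in Niño-Mora (2004, Section 3.8) that the relaxation's thresholds are too high.

### 6.2 Necessity of the MPI, and convexity

**Corollary 6.2** *Fix $\eta>0$. Let $\prec$ and $\prec^*$ be spread, and let $\delta\le1/\eta$. Suppose the first $K/\eta$ ranks of $(\prec,\mathbf i)$ contain two sets of at least $\eta K$ units each, such that every unit of the first set ranks below every unit of the second and has an MPI larger by at least $\eta$. Then, for large $K$,*

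$$f(\prec,\mathbf i)\ge f^*+c'K,$$

*where $c'>0$ depends only on $d$ and $\eta$.*

*Proof.* Let $u$ be the largest rank in the first set, and let $\alpha=\eta/(2d)$. For $w\in[w_u-\alpha K,w_u]$, the first $w$ units of work taken in order $\prec$ include at least $\alpha K$ from the first set and none from the second. Exchanging that amount between the sets saves at least $\eta\alpha K$. The MPI order gives the cheapest of all fractional selections of units with total work $w$. So

$$\widehat C_{\prec,\mathbf i}(w)-\widehat C_{\prec^*,\mathbf i}(w)\ge\eta\alpha K$$

on this interval, and the difference is nonnegative elsewhere. Since $\theta$ is of order $K$, the variable $\theta\mathcal E$ falls in the interval with probability bounded below. Apply Theorem 5.5 to both orders. $\square$

**Corollary 6.3** *If the MPI order is spread, then $\mathbf i\mapsto f(\prec^*,\mathbf i)$ is within $\tilde O(\sqrt K)$, uniformly on $\mathbb I$, of a convex function on $\prod_k[-s_k,0]$.*

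*Proof.* The right-hand side of (4) is defined for real $\mathbf i$ and is jointly convex in $(\mathbf i,w)$. Set $w=\theta\mathcal E$, take expectations, and apply Theorem 5.5. $\square$

The exact convexity conjecture of Niño-Mora (2004) is not settled by this result.

### 6.3 Two examples

In both examples all products are MTO, $\mu_k=1$, $K$ is even, and $M=K/2+1$. The load is $\rho=K/2$, so $\delta=1$ and $\theta=K/2$. The orders involved are spread, by the argument of Lemma 3.2(a).

*The relaxations are not tight.* Let $\rho_k=1/2$ and $h_k(i)=i^2$ for all $k$. Then $\bar h_k(i)=i^2+2i+3$. By (2) and Theorem 6.1,

$$\frac{f^*}K\to\frac92+\frac1{e^2-1}\approx4.657 .$$

Whittle's relaxation leaves the products unconstrained and gives $3$ per product.

The bias work measure equals initial work minus equilibrium mean work. A bias constraint is therefore a lower bound on $\mathbb EU$. By (14), no valid such bound exceeds $\theta+\tilde O(\sqrt K)$. So the bias relaxation gives at most $\widehat C(\theta)/K=9/2$ per product in the limit. The remaining gap is that of Jensen's inequality, between $\widehat C(\theta)$ and $\mathbb E\widehat C(\theta\mathcal E)$.

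*The myopic index is not asymptotically optimal.* Let half the products have $\rho_k=3/4$ and $h_k(i)=i^2$, and half have $\rho_k=1/4$ and $h_k(i)=2i^2$. In state $1$, the generalized $c\mu$ indices $\mu_k\Delta h_k(1)$ of the two types are $1$ and $2$, while their MPIs are $7$ and $10/3$. By Corollary 6.2, the generalized $c\mu$ rule exceeds the optimal cost by order $K$. By Theorem 6.1, the MPI policy exceeds it by $\tilde O(\sqrt K)$.
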